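# Sets of Divergence of the Euler Method for Transversal Differential Inverse Mixed Variational Inequalities in Finite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang, Li and Huang proved that a subsequence of the Euler approximations of a differential inverse mixed variational inequality converges to a weak solution. We determine on which sets of initial states nothing more can be true. Given any Lebesgue null set $Z\subset R^m$, we construct a time-dependent problem with $2m+2$ controls which satisfies their hypotheses and a transversality condition, and whose Euler approximations diverge from every point of $Z$ on every initial time interval. In a second problem all solutions are unique, but the error on $Z$ exceeds any prescribed rate along a sequence of step sizes. No set of positive measure can be prescribed: for a transversal problem with a monotone plus matrix, under the usual Lipschitz, boundedness and linear growth conditions, almost every initial state has a time interval on which the state is unique and the method has order one.

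**Key words:** *differential inverse mixed variational inequality, Euler method, set of divergence, null set, proximal map*

**Mathematics Subject Classification:** *49J40, 34A60, 65L20*

## 1 Introduction

Pang and Stewart [18] founded the theory of differential variational inequalities. Li, Wang, Li and Huang [16] carried it over to controls governed by an inverse mixed variational inequality (IMVI). They obtained Carathéodory weak solutions from a linear growth condition. Their Theorem 4.4 extracts from the Euler approximations a subsequence which converges to a weak solution.

Convergence of the whole sequence, with a rate, is known when the dynamics is dissipative; see Nochetto, Savaré and Verdi [17] and Bastien and Schatzman [3]. Nothing of this kind is assumed in [16]. For equations with a merely continuous right-hand side, Euler polygons can diverge [6, Chapter 1], and solutions can branch at every point, as shown by Lavrentiev [15] and Hartman [13]. Between these extremes lie the flows of $BV$ fields [2] and the almost everywhere uniqueness of trajectories of Sobolev fields [4, 5]. Those results use a bound on the divergence of the field, which is not available here.

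Let $K\subset R^n$ be closed and convex, let $F$ be an $n\times n$ matrix, and let $\varphi:R^n\to(-\infty,+\infty]$ be lower semicontinuous, convex and finite somewhere on $K$. For $q\in R^n$, denote by $S(q)$ the set of solutions $u$ of the IMVI
$$q+Fu\in K,\qquad \langle y-q-Fu,u\rangle+\varphi(y)-\varphi(q+Fu)\ge0,\quad\forall y\in K .$$
Put $\Omega=[0,T]\times R^m$. Given $a:\Omega\to R^m$, $b:\Omega\to R^{m\times n}$ and $G:\Omega\to R^n$, the differential inverse mixed variational inequality (DIMVI) is
$$\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\qquad u(t)\in S(G(t,x(t))),\qquad x(0)=x^0. \tag{1.1}$$
A weak solution consists of an absolutely continuous state $x$ and an integrable control $u$ satisfying (1.1) almost everywhere. With $h=T/N$, $t_i=ih$ and $\theta\in[0,1]$, the Euler method of [16] reads
$$\begin{cases}x^{i+1}=x^i+h\big[a(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+b(t_i,x^i)u^{i+1}\big],\\ u^{i+1}\in S(G(t_{i+1},x^{i+1})).\end{cases} \tag{1.2}$$
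An *Euler polygon* $\hat x^h$ is the piecewise linear interpolant of any solution of (1.2).

Degenerate data make everything fail at once. If $G$ is constant and $S(G)$ is a segment, every initial state can have many solutions. We therefore consider *transversal* problems, in which the ranges of $DG$ and $F$ together span $R^n$ at the initial time; see condition (D) below. This condition imposes no sign or symmetry on the coupling between $b$ and $G$.

Our main result is Theorem 3.5. For every null set $Z\subset R^m$ it gives a transversal problem, satisfying the hypotheses of [16, Theorem 4.4], whose Euler polygons diverge from each point of $Z$ on each interval $[0,\tau]$. Thus divergence can be the typical behaviour in the sense of Baire category. The theorem also gives problems with unique solutions for which any prescribed rate fails on all of $Z$.

Theorem 4.2 is the matching bound. Under conditions (A)–(D), the method has order one from almost every initial state, on a time interval depending on that state. The two theorems characterize the sets of divergence (Corollary 4.3). The model for this characterization is the theorem of Kahane and Katznelson [14] that every null set is a set of divergence for the Fourier series of a continuous function.

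### 1.1 An example of a transversal DIMVI

Take $m=n=1$, $T=1$, $K=R$, $F=0$, $G(t,x)=x$ and $\varphi(y)=\frac23|y|^{3/2}$. For $a=\alpha(t)$ and $b=-\kappa\beta(t)$ with $\kappa>0$, problem (1.1) becomes
$$\dot x=\alpha(t)+\kappa\beta(t)\operatorname{sgn}(x)\sqrt{|x|}. \tag{1.3}$$
While $\beta<0$, an interval of states is driven to the origin. A forcing $\alpha$ of mean zero then has no net effect on the exact solution, but it displaces the Euler polygon by a quadrature error. When $\beta$ becomes positive, the sign of that error decides which way the polygon leaves the origin. This last mechanism goes back to an example in [6, Chapter 1].

Lemma 3.2 gives Lipschitz $\alpha$ and $\beta$ for which the polygons diverge at $t=1$ from a whole interval of initial states. So an almost everywhere convergence theorem must be local in time. To obtain immediate divergence on $Z$, we shall use infinitely many copies of (1.3). The difficulty is that one copy affects only a thin slab, whereas $Z$ has no geometric structure.

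## 2 Preliminaries

We write $|E|$ for Lebesgue outer measure, $B(x,r)$ for a closed ball, and $B_r=B(0,r)$. The matrix $F$ is *monotone plus* if $\langle Fv,v\rangle\ge0$ for all $v$, with equality only when $Fv=0$. Let $\Pi$ be the orthogonal projection onto $\ker F$. We use the following conditions.

(A) $a$, $b$ and $G$ are Lipschitz on $\Omega$.

(B) $a$ and $b$ are bounded.

(C) $F$ is monotone plus, and there is $\rho>0$ such that $\emptyset\ne S(q)\subset B_{\rho(1+\|q\|)}$ for all $q\in G(\Omega)$.

(D) $\Pi G$ extends to a $C^1$ map $R^{1+m}\to\ker F$ whose derivative is surjective at every point $(0,x)$.

**Definition 2.1.** Let $\eta$ be a positive function with $\eta(h)\to0$ as $h\to0$. An initial state $x^0$ is called

(i) a *point of divergence* if there are no $\theta$, $\tau>0$ and Euler polygons $\hat x^h$ which converge pointwise on $[0,\tau]$ as $h\to0$;

(ii) a *branch point* if, for every $\tau>0$, the states of two weak solutions differ somewhere on $[0,\tau]$;

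(iii) *$\eta$-slow* if all weak solutions have the same state $x$ and, for every $\theta$, $\tau>0$ and choice of Euler polygons,
$$\limsup_{h\to0}\ \eta(h)^{-1}\max_{[0,\tau]}\|\hat x^h-x\|=\infty .$$

Set $\mathbb F(t,x)=a(t,x)+b(t,x)S(G(t,x))$.

**Lemma 2.2.** *Assume (A)–(C). Then $\mathbb F$ is locally bounded and has a closed graph. Weak solutions exist, and Euler polygons exist for small $h$. For every bounded set of initial states there is $V\ge1$ such that the states and, for small $h$, the Euler polygons are $V$-Lipschitz and*
$$\operatorname{dist}\big(h^{-1}(x^{i+1}-x^i),\ \mathbb F(t_{i+1},x^{i+1})\big)\le Vh. \tag{2.1}$$

*Proof.* The map $S\circ G$ has a closed graph, convex values and linear growth, and weak solutions exist [16, Lemmas 3.1, 3.3 and 3.5]. As a set-valued function of $y=x^{i+1}$, the right-hand side of (1.2) has norm at most $\|x^i\|+Ch(1+\|y\|)$. If $Ch\le\frac12$, Kakutani's theorem applies on a large ball. The same estimate and Gronwall's inequality bound the iterates, and likewise the states. Hence the controls are bounded, and the remaining assertions follow from (A) and (B). □

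We need two facts on monotone maps. A monotone subset of $R^d\times R^d$ with bounded range is contained in the graph of a maximal monotone map with domain $R^d$ [7]. Such a map $M$ is single-valued almost everywhere and belongs to $BV_{\rm loc}$ [1]. The following estimate is a standard consequence of monotonicity.

**Lemma 2.3.** *For such a map, $\operatorname{diam}M(B(y,r))\le C_d\,r^{1-d}\,|DM|(B(y,2r))$.*

*Proof.* Let $\bar v$ be the mean of $M$ on $B(y,2r)$. Take $y'\in B(y,r)$ and $v\in M(y')$ with $v\ne\bar v$, and put $e=(v-\bar v)/\|v-\bar v\|$. For almost every $y''\in B(y'+re/2,r/4)$,
$$\tfrac{3r}4\|M(y'')-\bar v\|\ge\langle M(y'')-\bar v,y''-y'\rangle\ge\langle v-\bar v,y''-y'\rangle\ge\tfrac r4\|v-\bar v\|.$$
Integrate in $y''$ and apply the Poincaré inequality on $B(y,2r)$. □

Let $w:R^m\to R$ be convex and $R$-Lipschitz, with conjugate $w^*$. Its Moreau envelope
$$w_\lambda(x)=\min_y\Big\{w(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}=\max_{\|p\|\le R}\Big\{\langle p,x\rangle-w^*(p)-\frac\lambda2\|p\|^2\Big\} \tag{2.2}$$
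is $C^1$ in $(\lambda,x)$ for $\lambda>0$. It satisfies $0\le w-w_\lambda\le\lambda R^2/2$, $\|\nabla w_\lambda\|\le R$ and $|\partial_\lambda w_\lambda|\le R^2/2$. The gradient is $\lambda^{-1}$-Lipschitz, and
$$\nabla w_\lambda(y+\lambda p)=p,\qquad\forall p\in\partial w(y). \tag{2.3}$$
The proximal map $P_w=(I+\partial w)^{-1}$ and the map $I-P_w$ are nonexpansive.

The use of proximal maps to collapse small sets is due to Gáspár [9], who solved Laczkovich's Lipschitz mapping problem with such maps [10]. We claim no novelty for the next lemma, and include a proof because we need this piecewise affine form. The functional in the proof is related to the dual problem of Gozlan and Juillet [11], and its first variation is computed as in Gangbo [8].

**Lemma 2.4.** *Let $C\subset R^m$ be compact with $|C|<|B_R|$. There is a convex, piecewise affine, $R$-Lipschitz function $w$ with $w(0)=0$ such that $P_w(C)$ lies in finitely many hyperplanes.*

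*Proof.* We may assume $C\neq\emptyset$. Choose a bounded open set $U\supset C$ and an open ball $B$ about $0$, of radius $r<R$, with $|U|<|B|$.

(I) On the convex $r$-Lipschitz functions, minimize
$$\mathcal J(w)=\frac1{|U|}\int_Uw_1+\frac1{|B|}\int_Bw^*.$$
Adding a constant does not change $\mathcal J$, so we may require $w(0)=0$, which gives $w^*\ge0$. Also $\mathcal J(r\|\cdot\|)<\infty$. The Arzelà–Ascoli theorem and Fatou's lemma yield a minimizer $w$. Its conjugate is integrable on $B$, hence finite on $B$ and differentiable almost everywhere there. Write $P=P_w$.

Let $\zeta$ be bounded and continuous, and let $v=w+s\zeta$ with $s>0$. The function $\tilde v=\sup_{p\in B}\{\langle p,\cdot\rangle-v^*(p)\}$ is convex and $r$-Lipschitz. It satisfies $\tilde v\le v$, and $\tilde v^*\le v^*$ on $B$. In particular $\tilde v_1\le w_1+s\,\zeta\circ P$. By minimality,
$$0\le\frac1{|U|}\int_U\zeta\circ P+\frac1{|B|}\int_B\frac{v^*-w^*}{s}.$$
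The last integrand is bounded by $\|\zeta\|_\infty$. Let $w^*$ be differentiable at $p$, and let $y_s$ attain the supremum defining $v^*(p)$ to within $s^2$. Then $y_s$ is an $O(s)$-subgradient of $w^*$ at $p$, so $y_s\to\nabla w^*(p)$. Moreover $(v^*(p)-w^*(p))/s\le s-\zeta(y_s)$. Letting $s\to0$, and repeating the argument with $-\zeta$, we obtain
$$\frac1{|U|}\int_U\zeta\circ P=\frac1{|B|}\int_B\zeta\circ\nabla w^*. \tag{2.4}$$

(II) Let $D$ be the set where $w$ is differentiable. Put $Y=D\cap P(U)$, $U'=U\cap P^{-1}(Y)$ and $B'=\{p\in B:\nabla w^*(p)\in Y\}$. These are Borel sets, and (2.4) gives $|U'|/|U|=|B'|/|B|$.

If $p\in B'$, then $\nabla w^*(p)=Px$ for some $x\in U'$. Both $p$ and $x-Px$ belong to the singleton $\partial w(Px)$. Thus $B'\subset(I-P)(U')$, and so $|B'|\le|U'|$. Since $|U|<|B|$, it follows that $|U'|=0$. Hence $P(U)\subset P(U')\cup(R^m\setminus D)$ is null.

Suppose that $y\in D$ and $y+\nabla w(y)\in U$. By upper semicontinuity, $y'+\partial w(y')\subset U$ for all $y'$ near $y$. All these $y'$ would lie in the null set $P(U)$. Therefore
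$$y+\nabla w(y)\notin U,\qquad\forall y\in D. \tag{2.5}$$

(III) Let $0<\varepsilon<\min\{R-r,\operatorname{dist}(C,R^m\setminus U)\}$ and $f=w+\varepsilon\sqrt{1+\|\cdot\|^2}$. This function is strictly convex and $R$-Lipschitz. By (2.5), the points $y+\nabla f(y)$ with $y\in D$ stay at a positive distance from $C$. Take a dense sequence $y_i$ in $D$, let $\ell_i$ be the tangent affine function of $f$ at $y_i$, and put $p_i=\nabla f(y_i)$. Then $f^N=\max_{i\le N}\ell_i$ tends to $f$ locally uniformly.

We claim that, for some $N$, the function $f^N$ is differentiable at no point of $P_{f^N}(C)$. Otherwise there are $y'_N$ and $i=i(N)$ with $y'_N+p_i\in C$ and $f^N(y'_N)=\ell_i(y'_N)$. Along a subsequence, $y'_N\to y'$ and $p_{i(N)}\to p$. The nonnegative convex functions $f-\ell_{i(N)}$ then converge locally uniformly to $f-f(y')-\langle p,\cdot-y'\rangle$, whose only minimizer is $y'$. Consequently their minimizers $y_{i(N)}$ tend to $y'$. This gives $\operatorname{dist}(y_{i(N)}+p_{i(N)},C)\to0$, a contradiction.

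The points where $f^N$ is not differentiable lie in the hyperplanes $\{\ell_i=\ell_j\}$ with $i,j\le N$ and $p_i\ne p_j$. So $f^N-f^N(0)$ has the required properties. □

## 3 Divergence of the Euler Method for DIMVI (1.1)

In this section $T=1$ and $h_j=2^{-j^2}$. We begin with the scalar equation (1.3).

**Lemma 3.1.** *For every open interval $O\subset(0,1)$ there are $c>0$ and a $1$-Lipschitz function $\alpha$, compactly supported in $O$, such that $\int\alpha=0$ and*
$$h_j\sum_i\alpha(ih_j)=(-1)^j(c+o(1))\,h_j^{3/2}\qquad(j\to\infty).$$

*Proof.* Take $\zeta\in C_c^\infty(O)$ with $\int\zeta=1$, and set $f_l(t)=(-1)^lh_l^{3/2}\zeta(t)\cos(2\pi t/h_l)$. Then $\|f_l^{(k)}\|_\infty\le Ch_l^{3/2-k}$ for $k\le2$, so $f=\sum_{l\ge1}f_l$ is $C^1$.

Put $\mathcal E_j(g)=h_j\sum_ig(ih_j)-\int g$. For $g\in C^\infty_c(O)$ this is the error of the trapezoidal rule, so $|\mathcal E_j(g)|\le\min\{h_j^2\|g''\|_\infty,2\|g\|_\infty\}$. It follows that
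$$\sum_{l\ne j}|\mathcal E_j(f_l)|\le Ch_j^2h_{j-1}^{-1/2}+Ch_{j+1}^{3/2}=o(h_j^{3/2}).$$
The cosine in $f_j$ equals $1$ on the grid, so $\mathcal E_j(f_j)=(-1)^j(1+o(1))h_j^{3/2}$. Since $\mathcal E_j(\zeta)=O(h_j^2)$, we can take $\alpha=c(f-\zeta\int f)$ with $c$ small. □

Divide an interval $J=[t_-,t_+]\subset[0,1]$ into consecutive open thirds $O_1,O_2,O_3$. Let $\alpha$ be given by Lemma 3.1 for $O_2$. Fix a nonzero $1$-Lipschitz function $\beta$, compactly supported in $O_1\cup O_3$, with $\beta\le0$ on $O_1$, $\beta\ge0$ on $O_3$ and $\int\beta=0$. For $\delta>0$ and $\varepsilon\ge0$ put
$$\kappa=2\sqrt\delta\Big/\int_{O_3}\beta,\qquad\sigma_\varepsilon(\xi)=\frac{\xi}{\sqrt{\max\{|\xi|,\varepsilon\}}},\qquad\sigma_0(0)=0.$$
Consider the equation and the scheme
$$\dot\xi=\alpha(t)+\kappa\beta(t)\sigma_\varepsilon(\xi),\qquad\xi_{i+1}=\xi_i+h\alpha(t_{i+1})+h\kappa\beta(t_i)\sigma_\varepsilon(\xi_{i+1}). \tag{3.1}$$

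**Lemma 3.2.** *Solutions $\xi$ and Euler polygons $\hat\xi$ of (3.1) have the following properties.*

(i) *If $\varepsilon>0$, then $\xi(t_+)=\xi(t_-)$.*

(ii) *Let $\varepsilon=0$. If $|\xi(t_-)|>\delta$, then $\xi(t_+)=\xi(t_-)$. If $|\xi(t_-)|=\delta$, then $|\xi(t_+)|\le\delta$.*

(iii) *For every $\delta'\in(0,\delta)$ there is $j_0$ such that, whenever $j\ge j_0$, $h=h_j$ and $0\le\varepsilon\le h^2$,*
$$(-1)^j\hat\xi(t_-)\ge-\delta'\quad\Longrightarrow\quad(-1)^j\hat\xi(t_+)\ge\delta'.$$

*Proof.* The net displacement on $O_2$ is zero. For $\varepsilon>0$, the solution follows the flow of the Lipschitz field $\sigma_\varepsilon$ for time $-2\sqrt\delta$ on $O_1$ and for time $2\sqrt\delta$ on $O_3$. This proves (i). For $\varepsilon=0$ we have $\frac d{dt}\sqrt{|\xi|}=\kappa\beta/2$ on $O_1\cup O_3$ wherever $\xi\ne0$, which gives (ii).

For (iii), let $j$ be even; for odd $j$ the argument applies to $-\hat\xi$. Put $c_i=h\kappa|\beta(t_i)|=O(h)$. The sums of the $c_i$ over $t_i\in O_1$ and over $t_i\in O_3$ both tend to $2\sqrt\delta$. For small $h$, the term with $\alpha$ acts only when $t_i\in O_2$. All estimates below are uniform in $\varepsilon$ and in the polygon.

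For $t_i\in O_1$ we have $\xi_i=\xi_{i+1}+c_i\sigma_\varepsilon(\xi_{i+1})$, so the sign is preserved and the modulus does not increase. Suppose that these steps end below $-h^{7/4}$. Then $y_i=\sqrt{-\xi_i}\ge h^{7/8}$ throughout, and $y_i^2=y_{i+1}^2+c_iy_{i+1}$. Thus
$$y_i-y_{i+1}=\frac{c_i}{1+y_i/y_{i+1}}=\frac{c_i}2\big(1+O(h^{1/8})\big).$$
Summation gives $\sqrt{\delta'}\ge\sqrt\delta-o(1)$, which is false for large $j$. So these steps end at or above $-h^{7/4}$. By Lemma 3.1, the steps in $O_2$ then end above $h^{7/4}$.

Now let $t_i\in O_3$ and $\xi_i\ge h^{7/4}$. Here $\xi_i=\xi_{i+1}-c_i\sigma_\varepsilon(\xi_{i+1})$. If $\xi_{i+1}\le0$, the right-hand side is at most $-|\xi_{i+1}|+c_i\sqrt{|\xi_{i+1}|}\le c_i^2/4<h^{7/4}$. Hence $\xi_{i+1}>0$, and so $\xi_{i+1}\ge\xi_i$ and
$$\sqrt{\xi_{i+1}}-\sqrt{\xi_i}=\frac{c_i\sqrt{\xi_{i+1}}}{\sqrt{\xi_{i+1}}+\sqrt{\xi_i}}\ge\frac{c_i}2.$$
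Summation gives $\hat\xi(t_+)\ge\delta-o(1)$. □

Next we combine infinitely many equations into one DIMVI. Write $z=(t,x)$ and $\Gamma(z)=\sqrt{1+\|z\|^2}$. For a compact interval $I\subset[0,1]$ and an integer $k\ge1$, let $J$ be the concentric interval of half the length. Fix a cutoff $\chi\in C_c^\infty(\operatorname{int}I\times R^m)$ with $0\le\chi\le1$ and $\chi=1$ on $J\times B_k$. If $W$ is convex and $C^1$ on $R^{1+m}$, then, as distributions,
$$D^2(\Gamma+\chi W)\succeq D^2\Gamma+\nabla\chi\otimes\nabla W+\nabla W\otimes\nabla\chi+WD^2\chi.$$
The matrix $D^2\Gamma$ is uniformly positive definite on $\operatorname{supp}\chi$. So there is $d(I,k)>0$ such that
$$\|W\|_{C^1(\operatorname{supp}\chi)}\le d(I,k) \tag{3.2}$$
implies that $\Gamma+\chi W$ is convex and $\|\chi W\|_{C^1}\le|I|$.

A *block on $I$ of radius $k$* is a triple $(W,a,\beta)$. Here $W$ is convex, $C^1$ and satisfies (3.2), while $a:R\to R^m$ and $\beta:R\to R$ are $1$-Lipschitz and compactly supported in $\operatorname{int}J$.

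**Lemma 3.3.** *Let $(W_\nu,a_\nu,\beta_\nu)$ be countably many blocks on intervals with disjoint interiors. Put $\Psi=\sum\chi_\nu W_\nu$, $a=\sum a_\nu$ and $\beta=\sum\beta_\nu$. There is a problem (1.1) satisfying (A)–(D) for which (1.1) and (1.2) become*
$$\dot x=a(t)+\beta(t)\nabla_x\Psi(t,x),\qquad x^{i+1}=x^i+ha(t_{i+1})+h\beta(t_i)\nabla_x\Psi(t_{i+1},x^{i+1}). \tag{3.3}$$
*Its states and Euler polygons are $1$-Lipschitz, and it also satisfies*

(E) *$n=2m+2$, $\varphi=0$, and $F$ is an orthogonal projection. The map $S$ is single-valued and continuous on $R^n$, with linear growth. All Euler iterates satisfy $\|Fu^{i+1}-Fu^i\|\le Ch$ with a fixed $C$.*

*Proof.* The series for $\Psi$ converges in $C^1$, and $\|\nabla\Psi\|\le1$. The cutoffs have disjoint compact supports, so $\Gamma$ plus any partial sum is locally convex, hence convex. Thus $\Phi=\Gamma+\Psi$ is convex, Lipschitz and $C^1$. The functions $a$ and $\beta$ are $1$-Lipschitz and bounded by $\frac12$.

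Write the points of $R^n$ as $(z,s,p)\in R^{1+m}\times R\times R^m$, and define
$$K=\{(z,s,0):s\ge\Phi(z)\},\qquad F(z,s,p)=(0,s,p),\qquad G(z)=(z,\Phi(z)-1,\nabla_x\Gamma(z)).$$
The IMVI says that $-u$ is normal to $K$ at $q+Fu$. For $q=(z,s,p)$ this means
$$u=(-\gamma\nabla\Phi(z),\gamma,-p),\qquad0\le\gamma\ \perp\ s+\gamma-\Phi(z)\ge0,$$
that is, $\gamma=\max\{\Phi(z)-s,0\}$. So $S$ has the stated properties, and
$$S(G(z))=(-\nabla\Phi(z),1,-\nabla_x\Gamma(z)).$$
For $u=((u_t,u_x),u_s,u_p)$ put $b(t)u=\beta(t)(u_p-u_x)$. This gives (3.3), and hence the Lipschitz bound. Conditions (A)–(C) are now clear, and (D) holds because $\Pi G(z)=(z,0,0)$. Finally, $Fu^i=(0,1,-\nabla_x\Gamma(t_i,x^i))$ and $\nabla\Gamma$ is Lipschitz. □

**Remark 3.4.** Conditions (A)–(C) and (E) contain all hypotheses of [16, Theorem 4.4]. In particular, the increment condition (4.9) of that paper holds with its matrix $E$ equal to $F$ and its map $\psi$ equal to the identity.

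**Theorem 3.5.** *Let $m\ge1$ and let $Z\subset R^m$ be a null set.*

(a) *There is a problem (1.1) satisfying (A)–(E) for which every point of $Z$ is a point of divergence and a branch point. Convergence fails already along the dyadic step sizes $h_j$.*

(b) *For every positive $\eta$ with $\eta(h)\to0$, there is a problem (1.1) satisfying (A)–(E) which has a unique weak solution from every initial state, and for which every point of $Z$ is $\eta$-slow.*

*Proof.* We use three kinds of blocks, called squeezes, releases and switches.

(I) *Squeezes and releases.* Given $I$ and $k$, fix a smooth function $g$ increasing from $0$ to $1$, with $g'$ compactly supported in $\operatorname{int}J$. Let $A=1+\|g'\|_\infty+\|g''\|_\infty$. Let $w$ be convex and $R$-Lipschitz with $w(0)=0$, and let $\lambda_*\in(0,1)$. Put
$$\lambda=1-(1-\lambda_*)g\quad\text{(squeeze)},\qquad\lambda=\lambda_*+(1-\lambda_*)g\quad\text{(release)},$$
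and in both cases
$$W(t,x)=A\big(w_{\lambda(t)}(x)+AR^2t^2\big),\qquad a=0,\qquad\beta=\dot\lambda/A.$$
Since $|\ddot\lambda|\le A$, formula (2.2) shows that $W$ is a supremum of convex functions of $(t,x)$. Its $C^1$ norm on $\operatorname{supp}\chi$ tends to zero with $R$, uniformly in $w$ and $\lambda_*$. So this triple is a block whenever $R$ is below a threshold depending only on $I$ and $k$.

A state which stays in $B_k$ solves $\dot x=\dot\lambda\nabla w_\lambda(x)$ on $I$. This equation is Lipschitz in $x$, and by (2.3) its solutions are
$$x(t)=y+\lambda(t)p,\qquad p\in\partial w(y). \tag{3.4}$$
Thus the squeeze sends $x$ to $P_wx+\lambda_*(x-P_wx)$, and the release is the inverse map.

(II) *Switches.* Given $I$, $k$ and a hyperplane $H$, let $\xi(x)$ be the signed distance to $H$ and $e=\nabla\xi$. With the data of (3.1) on $J$, take
$$W(x)=\kappa\int_0^{\xi(x)}\sigma_\varepsilon,\qquad a=\alpha e,$$
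and the same $\beta$. Since $\sigma_\varepsilon$ is increasing and $|\sigma_\varepsilon(\xi)|\le\sqrt{|\xi|}$, this is a block for all small $\delta$, uniformly in $\varepsilon$.

Along a state which stays in $B_k$, the component parallel to $H$ is constant on $I$, and $\xi$ solves (3.1). The same holds on $J$ for Euler polygons which stay in $B_k$, once $h$ is below a threshold depending only on $I$.

(III) *Choice of the blocks.* Divide the *layer* $[2^{-k},2^{1-k}]$, $k\ge1$, into three equal parts. All its blocks will have radius $k$. Let $R_k\in(0,1)$ be below the thresholds of step (I) for the first and last parts.

Choose closed cubes $Q_i$ with $\sum|Q_i|<\infty$ which cover every point of $Z$ infinitely often. Choose $i_1<i_2<\cdots$ with $\sum_{i\ge i_k}|Q_i|<|B_{R_k}|$, and put $C_k=\bigcup_{i_k\le i<i_{k+1}}Q_i$. Then $C_k$ is compact, $|C_k|<|B_{R_k}|$, and
$$\text{every point of $Z$ lies in infinitely many }C_k. \tag{3.5}$$
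Lemma 2.4 gives an $R_k$-Lipschitz function $w^k$ and hyperplanes $H_{k,1},\dots,H_{k,L_k}$ covering $P_{w^k}(C_k)$.

Divide the middle part of the layer into $L_k$ equal intervals. On the $l$-th one, place a switch for $H_{k,l}$. All these switches use one sufficiently small $\delta_k\in(0,1)$ and one $\varepsilon_k\ge0$, which is chosen below. On the first and last parts, place the squeeze and the release for $w^k$ with $\lambda_*=\delta_k/4$. Now apply Lemma 3.3.

Fix $x^0$ and consider layers with $k\ge\|x^0\|+1$. All states and polygons from $x^0$ stay in $B_k$. We say that a state *passes* a switch if it has the same value at both ends. By (3.4), a state $x$ which passes every switch of layer $k$ has two properties:

(P1) $x(2^{1-k})=x(2^{-k})$.

(P2) If $x(2^{-k})\in C_k$, then $|\xi(t_-)|\le\delta_k/4$ at some switch of the layer.

If $x$ passes all switches of all layers with large $k$, then (P1) and continuity at $0$ give
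$$x(2^{-k})=x^0\quad\text{for all large }k. \tag{3.6}$$

(IV) *Proof of (a).* Take $\varepsilon_k=0$ for all $k$. Let $x^0\in Z$, and suppose that polygons $\hat x^{h_j}$ converge pointwise to $x$ on $[0,\tau]$. They are equicontinuous, and the field in (3.3) is continuous. So the convergence is uniform and $x$ solves (3.3).

Consider any switch of a layer with large $k$. Apply Lemma 3.2(iii) along even and along odd $j$, and let $\delta'\uparrow\delta_k$. For the limit state we obtain
$$\xi(t_-)>-\delta_k\ \Longrightarrow\ \xi(t_+)\ge\delta_k,\qquad\xi(t_-)<\delta_k\ \Longrightarrow\ \xi(t_+)\le-\delta_k. \tag{3.7}$$
The two conclusions are incompatible, so
$$|\xi(t_-)|\ge\delta_k. \tag{3.8}$$
By (3.7) and Lemma 3.2(ii), the state passes the switch, also when equality holds in (3.8). Hence (3.6) holds. But then (3.5) and (P2) contradict (3.8).

So $x^0$ is a point of divergence. By compactness, the sequence $\hat x^{h_j}$ has two uniform limit points on $[0,1]$ which differ on $[0,\tau]$. Both solve (3.3), so $x^0$ is a branch point.

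(V) *Proof of (b).* Choose $j(k)\ge k$ so large that $k\,\eta(h_{j(k)})\le\delta_k$. Require also that step (II) and Lemma 3.2(iii), with $\delta'=\delta_k/2$, apply to every switch of layer $k$ when $h=h_{j(k)}$. Put $\varepsilon_k=h_{j(k)}^2$.

By Lemma 3.2(i), every state from any $x^0$ satisfies (3.6). The field in (3.3) is Lipschitz in $x$ on each interval $[2^{-k},1]$. Therefore the state is unique, and so is the control.

Let $x^0\in Z$ and $\tau>0$. Take a large $k$ with $x^0\in C_k$, and let $h=h_{j(k)}$. At the switch given by (P2), the exact state has $|\xi(t_\pm)|\le\delta_k/4$. By Lemma 3.2(iii), every Euler polygon has $|\hat\xi(t_-)|>\delta_k/2$ or $|\hat\xi(t_+)|\ge\delta_k/2$. In either case
$$\max_{[0,\tau]}\|\hat x^h-x\|\ge\frac{\delta_k}4\ge\frac k4\,\eta(h).$$
By (3.5), this occurs for arbitrarily large $k$. □

**Remark 3.6.** We may take for $Z$ a dense $G_\delta$ set of measure zero and Hausdorff dimension $m$ which contains all rational points. The subsequence in [16, Theorem 4.4] is then indispensable for a generic initial state, and for every rational one, however short the time interval. Part (b) shows that adding uniqueness to its hypotheses yields no rate.

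## 4 Almost Everywhere Convergence for DIMVI (1.1)

We now show that Theorem 3.5 cannot be extended to any set of positive outer measure. Put
$$\omega(t,x,r)=\operatorname{diam}\mathbb F\big([t,t+r]\times B(x,r)\big),\qquad Q(t,x,r)=[t-r,t+2r]\times B(x,2r).$$
By Lemma 2.2, $\omega$ is upper semicontinuous, and hence Borel measurable.

**Lemma 4.1.** *Assume (A)–(D), and let $\bar x\in R^m$. There is $\varrho\in(0,\min\{1,T\}/2)$ with the following property. For every $\varepsilon\in(0,1)$ there is a finite Borel measure $\mu$, concentrated on $\{t>0\}$, such that*
$$\omega(t,x,r)\le r^{-m}\mu(Q(t,x,r))$$
*whenever $0<r\le\varrho$, $\varepsilon r\le t\le\varrho$ and $x\in B(\bar x,\varrho)$.*

*Proof.* Identify $\ker F$ isometrically with a coordinate subspace of $R^{1+m}$. By (D), we can append linear coordinates to $\Pi G$ and obtain a map $\Theta=(\Pi G,\ell)$ which is a $C^1$ diffeomorphism near $(0,\bar x)$. Choose a closed ball $\mathcal N$ about this point, of radius less than $T$, on which $\Theta$ is $L$-bi-Lipschitz. Then $\Theta(B(z,s))\supset B(\Theta(z),s/L)$ whenever $B(z,s)\subset\mathcal N$. Take $\varrho$ so small that $Q(t,x,r)\subset\mathcal N$ for $0\le t,r\le\varrho$ and $x\in B(\bar x,\varrho)$.

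Since $F$ is monotone plus, $\ker(F+F^{\top})=\ker F$. Hence $\langle Fv,v\rangle\ge c\|\Pi^\perp v\|^2$ for some $c>0$, where $\Pi^\perp=I-\Pi$. Let $z_1,z_2\in\mathcal N\cap\Omega$ and $u_i\in S(G(z_i))$, and denote differences by $\Delta$. Adding the two inequalities gives $\langle\Delta G+F\Delta u,\Delta u\rangle\le0$. If $L_G$ is the Lipschitz constant of $G$, it follows that
$$c\|\Pi^\perp\Delta u\|^2\le-\langle\Pi\Delta G,\Pi\Delta u\rangle+L_G\|\Delta z\|\,\|\Pi^\perp\Delta u\|.$$
Put $v_i=(-\Pi u_i,0)+\frac{L_G^2L^2}{2c}\Theta(z_i)$. Young's inequality yields
$$\tfrac c2\|\Pi^\perp\Delta u\|^2\le\langle\Delta v,\Delta\Theta\rangle. \tag{4.1}$$
So the pairs $(\Theta(z),v)$ form a bounded monotone set. Extend it to a maximal monotone map $M$ with domain $R^{1+m}$. By (4.1) and the definition of $v$, we also have $\|\Delta u\|\le C(\|\Delta v\|+\|\Delta z\|)$.

Let $\mathcal N_+=\mathcal N\cap\{t>0\}$, and define the finite measure
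$$\mu_0(E)=|DM|\big(\Theta(E\cap\mathcal N_+)\big)+|E\cap\mathcal N_+|.$$
If $B(z,s)\subset\mathcal N_+$, then (A), (B) and Lemma 2.3 give
$$\operatorname{diam}\mathbb F\big(B(z,s/(2L^2))\big)\le C\big(s^{-m}|DM|(B(\Theta(z),s/L))+s\big)\le Cs^{-m}\mu_0(B(z,s)).$$
Take $s=\varepsilon r/2$. For every $z\in[t,t+r]\times B(x,r)$, the ball $B(z,s)$ lies in $Q(t,x,r)\cap\mathcal N_+$. Any two such points are joined, along their segment, by at most $\lceil12L^2/\varepsilon\rceil$ steps of length at most $s/(2L^2)$. Adding the estimates shows that a constant multiple of $\mu_0$ serves as $\mu$. □

The next proof uses a covering by tubes around trajectories. Yang [19] proved a covering lemma of this type for incompressible flows. Here we count the tubes at the initial time, which avoids any assumption on the divergence.

**Theorem 4.2.** *Assume (A)–(D). For almost every $x^0\in R^m$ there are $\tau,C,h_0>0$ such that all weak solutions have the same state $x$ on $[0,\tau]$, and every Euler polygon with $h\le h_0$ satisfies*
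$$\max_{[0,\tau]}\|\hat x^h-x\|\le Ch.$$

*Proof.* Fix $\bar x$ and take $\varrho$ from Lemma 4.1. It suffices to treat initial states in $X=B(\bar x,\varrho/2)$. Let $V$ be given by Lemma 2.2, enlarged so that it bounds $\mathbb F$ on $[0,2\varrho]\times B(\bar x,2\varrho)$. Let $\mu$ correspond to $\varepsilon=1/(16V)$.

All radii below belong to $\{2^{-j}\varrho:j\ge0\}$. Fix a power of two $A\ge8+6V$, and let $0<\tau\le\varrho/(8AV)$. States from $X$ remain in $B(\bar x,\varrho)$ on $[0,\tau]$. For such a state and $s\le\tau$, set
$$\Lambda_x(r,s)=\frac1r\int_0^s\omega(t,x(t),r)\,dt\le\frac{2Vs}r.$$
Let $E_\tau$ be the set of $x^0\in X$ such that $\Lambda_x(r,\tau)>\frac14$ for some state $x$ from $x^0$ and some radius $r$.

(I) *Every point of $E_\tau$ has a tube of large measure.* Take such $x$ and $r$. Among the finitely many radii not smaller than $r$, choose one for which $\Lambda_x$ reaches $\frac14$ first. Call it $r$ again, and call this time $s$. Then $r\le8Vs$, so $Ar\le\varrho$, and
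$$\Lambda_x(r,s)=\tfrac14,\qquad\Lambda_x(Ar,s)\le\tfrac14. \tag{4.2}$$
The compact tube $\mathcal T=\bigcup_{0\le t\le s}Q(t,x(t),r)$ lies in $\{t\le(1+16V)\tau\}$. A given point belongs to $Q(t,x(t),r)$ for a set of times of measure at most $3r$. The interval $[0,\varepsilon r]$ contributes at most $\frac18$ to $\Lambda_x(r,s)$. Hence Lemma 4.1 and Fubini's theorem give
$$\frac18\le\frac1r\int_{\varepsilon r}^s\omega(t,x(t),r)\,dt\le3r^{-m}\mu(\mathcal T). \tag{4.3}$$

(II) *Tubes which meet have nearby initial points.* Suppose that the tubes of $(x,r,s)$ and $(x',r',s')$ meet, where $r'\le r$. There are $t\le s$ and $t'\le s'$ with $|t-t'|\le3r$ and $\|x(t)-x'(t')\|\le4r$. Thus
$$\|x(t)-x'(t)\|\le(4+3V)r\le Ar/2.$$
As long as $\|x-x'\|\le Ar$, we have $\|\dot x-\dot x'\|\le\omega(\cdot,x,Ar)$. By (4.2), the integral of this bound over $[0,s]$ is at most $Ar/4$. Continuing backwards from $t$, we conclude that $\|x(0)-x'(0)\|\le3Ar/4$.

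(III) *The measure of $E_\tau$.* By the $5r$-covering lemma [12], there are countably many disjoint balls $B(x^0_i,Ar_i)$, with $x_i^0\in E_\tau$, whose fivefold enlargements cover $E_\tau$. Their tubes are disjoint by (II). From (4.3),
$$|E_\tau|\le C\sum_ir_i^m\le24C\,\mu\big(\{0<t\le(1+16V)\tau\}\big)\longrightarrow0\qquad(\tau\to0).$$
So almost every $x^0\in X$ lies outside some $E_\tau$.

(IV) *Uniqueness and the error bound.* Let $x^0\in X\setminus E_\tau$, and let $x$ be a state from $x^0$. Then $\Lambda_x(r,\tau)\le\frac14$ for every radius $r$. Arguing forwards as in (II), we see that any other state from $x^0$ stays within $r/4$ of $x$ on $[0,\tau]$. Since $r$ is arbitrarily small, the two states coincide there.

For small $h$, choose a radius $r\in[8Vh,16Vh)$. Let $t\in(t_i,t_{i+1})$ with $t\le\tau$, and suppose that $\|\hat x^h(t)-x(t)\|\le r/2$. Then $(t_{i+1},x^{i+1})\in[t,t+r]\times B(x(t),r)$. By (2.1), for almost every such $t$,
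$$\Big\|\frac d{dt}(\hat x^h-x)(t)\Big\|\le\omega(t,x(t),r)+Vh.$$
The integral of the right-hand side over $[0,\tau]$ is at most $r/4+Vh\le3r/8$. So the error never reaches $r/2$ on $[0,\tau]$, and it is at most $3r/8<6Vh$. □

**Corollary 4.3.** *Let $T=1$ and $m\ge1$, and let $h\le\eta(h)\to0$. For a set $Z\subset R^m$ the following are equivalent:*

(i) *$Z$ is a Lebesgue null set;*

(ii) *for some problem (1.1) satisfying (A)–(D), all points of $Z$ are points of divergence;*

(iii) *for some such problem, all points of $Z$ are branch points;*

(iv) *for some such problem, all points of $Z$ are $\eta$-slow.*

*Proof.* Theorem 3.5 shows that (i) implies the other three statements. A point for which the conclusion of Theorem 4.2 holds has none of the three properties in Definition 2.1, which gives the converses. □

**Remark 4.4.** Three restrictions in Theorem 4.2 cannot be removed.

First, $\tau$ cannot be replaced by $T$. Example (1.3) satisfies (A)–(D). By Lemma 3.2(iii) with $J=[0,1]$, its polygons diverge at $t=1$ whenever $|x^0|<\delta$.

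Second, (D) cannot be omitted. For $m=n=1$, $K=R$, $F=0$, $G=0$, $\varphi=|\cdot|$, $a=0$ and $b=1$, problem (1.1) is $\dot x\in[-1,1]$. Every point is then a branch point.

Third, the plus property cannot be omitted. Take $m=1$, $K=R^2$, $F(u_1,u_2)=(-u_2,u_1)$, $\varphi(y)=|y_1|$, $G=0$, $a=0$ and $b=(1,0)$. The matrix $F$ is monotone, and (D) holds because $\ker F=\{0\}$. But $S(0)=[-1,1]\times\{0\}$, so the problem is again $\dot x\in[-1,1]$.

## References

[1] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $R^n$, *Math. Z.* 230 (1999) 259–316.

[2] L. Ambrosio, Transport equation and Cauchy problem for $BV$ vector fields, *Invent. Math.* 158 (2004) 227–260.

[3] J. Bastien and M. Schatzman, Numerical precision for differential inclusions with uniqueness, *M2AN Math. Model. Numer. Anal.* 36 (2002) 427–460.

[4] E. Bruè, M. Colombo and C. De Lellis, Positive solutions of transport equations and classical nonuniqueness of characteristic curves, *Arch. Ration. Mech. Anal.* 240 (2021) 1055–1090.

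[5] L. Caravenna and G. Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation, *Comm. Partial Differential Equations* 46 (2021) 1488–1520.

[6] E.A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, New York, 1955.

[7] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* 15 (1964) 445–447.

[8] W. Gangbo, An elementary proof of the polar factorization of vector-valued functions, *Arch. Ration. Mech. Anal.* 128 (1994) 381–399.

[9] A. Gáspár, On a question of Kolmogorov, arXiv:2501.00415.

[10] A. Gáspár, Solution of Laczkovich's Lipschitz mapping problem, arXiv:2610.38834.

[11] N. Gozlan and N. Juillet, On a mixture of Brenier and Strassen theorems, *Proc. Lond. Math. Soc.* 120 (2020) 434–463.

[12] J. Heinonen, *Lectures on Analysis on Metric Spaces*, Springer, New York, 2001.

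[13] P. Hartman, A differential equation with non-unique solutions, *Amer. Math. Monthly* 70 (1963) 255–259.

[14] J.-P. Kahane and Y. Katznelson, Sur les ensembles de divergence des séries trigonométriques, *Studia Math.* 26 (1966) 305–306.

[15] M. Lavrentiev, Sur une équation différentielle du premier ordre, *Math. Z.* 23 (1925) 197–209.

[16] W. Li, X. Wang, X.S. Li and N.J. Huang, A class of differential inverse mixed variational inequalities in finite dimensional spaces, *Pac. J. Optim.* 13 (2017) 571–591.

[17] R.H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Comm. Pure Appl. Math.* 53 (2000) 525–589.

[18] J.S. Pang and D.E. Stewart, Differential variational inequalities, *Math. Program. Ser. A* 113 (2008) 345–424.

[19] J. Yang, Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications, *Ann. Inst. H. Poincaré C Anal. Non Linéaire* 39 (2022) 793–818.
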